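\documentclass[reqno]{amsart}
\usepackage[round]{natbib}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[A Short Proof of Expansions for the Sample Median]{A Short Proof of the Second Order Expansions for the Median of a Sample of Random Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60F05, 62E17, 62G30.}
\keywords{Sample median; random sample size; Chebyshev--Edgeworth expansion; Student's $t$-distribution; Laplace distribution; trapezoidal rule.}

\begin{abstract}
When the number of observations is random, the sample median need not be asymptotically normal. Christoph, Ulyanov and Bening obtained its second order expansions around Student's $t$- and Laplace distributions, for negative binomial sample sizes and for maxima of discrete Pareto variables, respectively. We give a short self-contained proof of both theorems, with the same coefficients and rates for all values of the parameters. A coupling reduces even samples to odd ones, and the trapezoidal rule carries out the averaging over the sample size.
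\end{abstract}

\maketitle

\section{Introduction}

If data are recorded during a prescribed period, their number is a random variable. When this variable fluctuates on the scale of its own size, an asymptotically normal statistic acquires a scale mixture of normal laws as its limit. Student's $t$- and Laplace distributions arise in this way, see \citet{BK05,BK08} and \citet{ST16}.

Let $X_1,X_2,\ldots$ be independent with distribution function $F(x-\theta)$ and density $p(x-\theta)$. The median $M_m$ of $X_1,\ldots,X_m$ is the middle order statistic for odd $m$ and the average of the two middle ones for even $m$. Put $m^*=2[m/2]$. For sample sizes $N_n\in\mathbb{N}=\{1,2,\ldots\}$ independent of the observations and for numbers $g_n>0$, we study
\begin{equation}\label{Z}
Z_n=2p_0\sqrt{g_nN_n^*/N_n}\,\big(M_{N_n}-\theta\big),\qquad p_0=p(0).
\end{equation}

\noindent
{\bf Assumption A:} {\it The density $p$ is even, it is continuous and positive at zero, and $p',p'',p'''$ exist and are bounded and continuous on an interval $(0,x_0)$.}

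\smallskip
We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and
\[
p_1=p'(0+),\qquad p_2=p''(0+),\qquad a=\frac{p_1}{4p_0^2},\qquad b=\frac{p_2}{24p_0^3}.
\]

\citet{Bu97} expanded the distribution of $M_m$ under Assumption A with remainder $\OO(m^{-3/2})$. \citet{BGK13} showed how to combine such an expansion with one for the distribution function of $N_n$. \citet{CMU20} found second order expansions of the latter for the two sample sizes considered here. From these results \citet[Theorems 4.3 and 5.3]{CUB} derived second order expansions for $Z_n$. We follow the statements and numbering of their preprint. The journal version also treats other scaling factors, and the programme is continued in \citet{CU23}.

That derivation takes the theorems of \citet{Bu97} and \citet{CMU20} as inputs. As the distribution function of $N_n$ has jumps, its expansion contains a sawtooth term. This term passes through two transfer theorems and an expansion of negative moments, is estimated by Fourier series, and leaves no trace in the result.

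In this paper we prove the two theorems without either input. For non-random sizes we note that $M_{2k}$ and $M_{2k+1}$ can lie on different sides of a point only when it splits the first $2k$ observations evenly. This reduces the problem to a beta integral. For random sizes we work with the probabilities $\PP(N_n=m)$. After a shift of $m$ they agree to second order with a smooth density, so no sawtooth term appears. Apart from calculus and elementary probability, we quote only the classical expansion \eqref{TE} of a ratio of gamma functions.

Section 2 treats non-random sizes and Section 3 contains the transfer theorem. The Student and Laplace expansions, Theorems \ref{student} and \ref{laplace}, follow in Sections 4 and~5. In the proofs we take $\theta=0$. Constants, including those in $\OO(\cdot)$, may depend on $p$ and on the fixed parameters of the sample size, but not on $n$, $m$, $x$ or any other variable.

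\section{Expansion for the Median with Non-Random Sample Size}

Define
\[
f_1(x)=a\,x|x|\,\varphi(x),\qquad
f_2(x)=\Big(\frac{3x+x^3}{4}+bx^3-\frac{a^2x^5}{2}\Big)\varphi(x).
\]

\begin{proposition}\label{fixed}
Under Assumption A, for all $m\ge1$ and $x\in\mathbb{R}$,
\begin{equation}\label{bur}
\PP\big(2p_0\sqrt{m^*}\,(M_m-\theta)\le x\big)
=\Phi(x)+\frac{f_1(x)}{\sqrt m}+\frac{f_2(x)}{m}+\OO(m^{-3/2}).
\end{equation}
\end{proposition}

\noindent
{\bf Remarks: 1.} The expansion and the comparison \eqref{parity} below are results of \citet{Bu97}; the form \eqref{bur} is that of \citet[Section 2]{CUB}. The corresponding even--odd effect for variances was explained by \citet{HL67}.

{\bf 2.} The beta integral is the classical tool for odd samples, see e.g.\ \citet{Chu55}. Our treatment of even samples combines two familiar devices: an extra vote affects a majority only in case of a tie, and the winner among competing risks is chosen in proportion to the hazard rates.

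\medskip\noindent
{\it Proof of Proposition \ref{fixed}:} Choose $0<\delta<x_0/2$ such that $p\ge p_0/2$ and $1/4\le F\le3/4$ on $[-2\delta,2\delta]$. Both $p$ and $F$ are Lipschitz there. All terms in \eqref{bur} are bounded, so we may suppose that $m$ is large. Put
\[
\mu=m^*=2k,\qquad t=x/(2p_0\sqrt\mu\,).
\]
It suffices to treat $|t|\le\delta$. Indeed, for $|t|\ge\delta$ the right side of \eqref{bur} equals $\ind_{\{x>0\}}+\OO(m^{-3/2})$. By monotonicity the same holds for the left side, once \eqref{bur} is known at $t=\pm\delta$.

\smallskip
{\it Even samples.} We show that
\begin{equation}\label{parity}
\PP(M_{2k}\le t)-\PP(M_{2k+1}\le t)=\OO(k^{-3/2}).
\end{equation}
Let $A$ be the event that exactly $k$ of $X_1,\ldots,X_{2k}$ are at most $t$. Let $H$ be the distance from $t$ to the nearest of these $2k$ points, and let $R$ be the event that this point lies to the right of $t$. Outside $A$, the events $M_{2k}\le t$ and $M_{2k+1}\le t$ coincide. On $A$, the first is almost surely $R$ and the second is $X_{2k+1}\le t$. So the difference in \eqref{parity} equals
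\[
\PP(A)\big(\PP(R\mid A)-F(t)\big),\qquad\text{where}\quad
\PP(A)\le\binom{2k}{k}4^{-k}\le k^{-1/2}.
\]
The densities of $H$ on $A\cap R$ and on $A\setminus R$ are, respectively,
\[
p(t+h)F(t-h)\qquad\text{and}\qquad p(t-h)\big(1-F(t+h)\big)
\]
times the common factor $k\binom{2k}{k}F(t-h)^{k-1}(1-F(t+h))^{k-1}$. Hence
\[
\PP(R\mid A,H=h)=\frac{p(t+h)F(t-h)}{p(t+h)F(t-h)+p(t-h)(1-F(t+h))}.
\]
This fraction equals $F(t)$ at $h=0$. On $[0,\delta]$ its denominator is at least $p_0/4$, so it is Lipschitz in $h$, uniformly in $t$. Being a probability, it is therefore $F(t)+\OO(\min\{h,\delta\})$ for all $h$. Finally, on $A$ the event $H>h$ requires all $k$ left points to lie below $t-h$, so
\[
\EE\big(\min\{H,\delta\}\mid A\big)\le\int_0^\delta\Big(\frac{F(t-h)}{F(t)}\Big)^kdh
\le\int_0^\delta e^{-kp_0h/2}\,dh\le\frac{2}{kp_0}.
\]
This proves \eqref{parity}.

\smallskip
{\it Odd samples.} The median of $2k+1$ uniform variables on $(0,1)$ has density proportional to $u^k(1-u)^k$. Substituting $v=\sqrt\mu\,(2u-1)$ we get
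\[
\PP(M_{2k+1}\le t)=\frac{\int_{-\infty}^z(1-v^2/\mu)_+^{\mu/2}\,dv}{\int_{-\infty}^\infty(1-v^2/\mu)_+^{\mu/2}\,dv},
\qquad z=\sqrt\mu\,\big(2F(t)-1\big).
\]
For all real $v$,
\[
(1-v^2/\mu)_+^{\mu/2}=e^{-v^2/2}\Big(1-\frac{v^4}{4\mu}+\OO\Big(\frac{v^6+v^8}{\mu^2}\Big)\Big).
\]
For $v^2\le\mu/2$ this follows by expanding the logarithm and using $|e^{-u}-1+u|\le u^2/2$, $u\ge0$. For $v^2>\mu/2$ the left side is at most $e^{-v^2/2}$ and $1+v^4/\mu=\OO(v^8/\mu^2)$. Put $f_0(z)=(3z+z^3)\varphi(z)/4$. Since $\int_{-\infty}^zv^4\varphi(v)\,dv=3\Phi(z)-4f_0(z)$, integration and division give
\begin{equation}\label{beta}
\PP(M_{2k+1}\le t)=\Phi(z)+f_0(z)/\mu+\OO(\mu^{-2}).
\end{equation}

By Assumption A, $2F(t)-1=2p_0t+p_1t|t|+p_2t^3/3+\OO(t^4)$. Thus
\[
\Delta:=z-x=\frac{a\,x|x|}{\sqrt\mu}+\frac{bx^3}{\mu}+\OO\Big(\frac{x^4}{\mu^{3/2}}\Big).
\]
As $x/\sqrt\mu$ is bounded, $\Delta=\OO(x^2/\sqrt\mu)$ and $\Delta^2=a^2x^4/\mu+\OO(|x|^5\mu^{-3/2})$. Moreover $z$ has the sign of $x$ and $|z|\ge|x|/2$, so $\Phi'''$ and $f_0'$ are $\OO(e^{-x^2/16})$ between $x$ and $z$. By Taylor's formula,
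\begin{align*}
\Phi(z)+\frac{f_0(z)}{\mu}
&=\Phi(x)+\Big(\Delta-\frac{x\Delta^2}{2}\Big)\varphi(x)+\frac{f_0(x)}{\mu}
+\OO\Big(\Big(|\Delta|^3+\frac{|\Delta|}{\mu}\Big)e^{-x^2/16}\Big)\\
&=\Phi(x)+\frac{f_1(x)}{\sqrt\mu}+\frac{f_2(x)}{\mu}+\OO(\mu^{-3/2}).
\end{align*}
Replacing $\mu$ by $m$ in the last line costs $\OO(m^{-3/2})$. With \eqref{parity} and \eqref{beta} this gives \eqref{bur}. \hfill$\Box$

\section{Transfer to Random Sample Sizes by the Trapezoidal Rule}

For $\rho>0$ put
\begin{equation}\label{eps}
B_n(y)=\min\{1,(y/n)^\rho\},\qquad
\varepsilon_n(\rho)=\begin{cases}n^{-\min\{\rho,\,3/2\}},&\rho\ne3/2,\\ n^{-3/2}\ln(n+1),&\rho=3/2.\end{cases}
\end{equation}
The next condition says that $N_n-c$ is a lattice version of a continuous variable $\gamma_nW$.

\smallskip\noindent
{\bf Assumption L:} {\it There are constants $\rho>0$, $c<1$, $d\in\mathbb{R}$, positive numbers $\gamma_n$ of exact order $n$ with $g_n=\gamma_n+d+\OO(1/n)$, and a random variable $W>0$ with density $w\in C^2(0,\infty)$ such that}
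\begin{equation}\label{L1}
v^{i+1}w^{(i)}(v)=\OO(\min\{1,v^\rho\}),\qquad v>0,\quad i=0,1,2,
\end{equation}
{\it and such that the density $q_n(y)=\gamma_n^{-1}w(y/\gamma_n)$ of $\gamma_nW$ satisfies}
\begin{equation}\label{L2}
\PP(N_n=m)=q_n(m-c)+\OO\big(m^{-3}B_n(m)\big),\qquad m\ge1,\quad n\ge2.
\end{equation}

\begin{theorem}\label{transfer}
Let Assumptions A and L hold and put $G(x)=\EE\,\Phi(x\sqrt W)$. Then for all $n\ge1$ and $x\in\mathbb{R}$
\[
\PP(Z_n\le x)=G(x)+\ind_{\{\rho>1/2\}}\frac{G_1(x)}{\sqrt{g_n}}
+\ind_{\{\rho>1\}}\frac{G_2(x)}{g_n}+\OO\big(\varepsilon_n(\rho)\big),
\]
where $G_1(0)=G_2(0)=0$ and, for $x\neq0$, $G_1(x)=a\,x|x|\,G'(x)$ and
\begin{equation}\label{G2}
G_2(x)=\frac{3+2c}{4}\,x\int_{|x|}^\infty uG'(u)\,du
+\Big(\frac{x^3}{4}+bx^3-\frac{d}{2}\,x\Big)G'(x)+\frac{a^2x^4}{2}\,G''(x).
\end{equation}
\end{theorem}

\noindent
{\bf Remarks: 1.} As in \citet{BGK13}, the proof starts by conditioning on $N_n$. The local condition \eqref{L2} takes the place of their condition on the distribution function of $N_n$.

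{\bf 2.} From here on Assumption A is used only through \eqref{bur}. Hence this theorem and the two below also hold with \eqref{bur} as the hypothesis, which is how \citet{CUB} state their Theorems 4.3 and 5.3.

\medskip\noindent
{\it Proof of Theorem \ref{transfer}:} Let $n\ge2$. We drop the index $n$ and write $\varepsilon=\varepsilon_n(\rho)$ and $y_0=1-c>0$. By \eqref{L1},
\begin{equation}\label{q}
q^{(i)}(y)=\OO\big(y^{-1-i}B(y)\big),\qquad y>0,\quad i=0,1,2.
\end{equation}
Splitting the range at $n$ shows that
\begin{equation}\label{sum}
\sum\nolimits_{m\ge1}m^{-5/2}B(m)+\int_{y_0}^\infty y^{-5/2}B(y)\,dy=\OO(\varepsilon).
\end{equation}
In particular $\EE N^{-3/2}=\OO(\varepsilon)$, because $\PP(N=m)=\OO(B(m)/m)$.

Uniformity in $x$ comes from the following fact, where $D=z\,\partial/\partial z$ on $z\ne0$:
\begin{equation}\label{D}
\psi,\ D\psi,\ D^2\psi\ \text{ are bounded for }\ \psi(z)=\Phi(z),\ z\varphi(z),\ f_1(z),\ f_2(z).
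\end{equation}
Indeed, apart from $\Phi$ itself, these functions are polynomials times $\varphi$ on each half-line.

\smallskip
{\it Conditioning.} The probability $\PP(Z\le x\mid N=m)$ is the left side of \eqref{bur} at the point $x\sqrt{m/g}$. With $y=m-c$ and $z=x\sqrt{y/\gamma}$, this point is $ze^\eta$, where
\[
\eta=\frac12\ln\frac my-\frac12\ln\frac g\gamma=\frac{c}{2y}-\frac{d}{2\gamma}+\OO(m^{-2}+n^{-2}).
\]
By \eqref{D}, $\Phi(ze^\eta)=\Phi(z)+\eta z\varphi(z)+\OO(\eta^2)$ and $f_j(ze^\eta)=f_j(z)+\OO(|\eta|)$. Also $m^{-j/2}=y^{-j/2}+\OO(m^{-3/2})$ for $j=1,2$. So the conditional probability is $\Psi(m-c)+\OO(m^{-3/2}+n^{-3/2})$, where
\begin{gather*}
\Psi(y)=\sum\nolimits_{j=0}^2y^{-j/2}\,\psi_j\big(x\sqrt{y/\gamma}\,\big),\\
\psi_0(z)=\Phi(z)-\frac{d}{2\gamma}\,z\varphi(z),\qquad \psi_1(z)=f_1(z),\qquad
\psi_2(z)=f_2(z)+\frac c2\,z\varphi(z).
\end{gather*}
Again by \eqref{D}, $\Psi^{(i)}(y)=\OO(y^{-i})$ for $y\ge y_0$ and $i=0,1,2$. Averaging over $N$ and then using \eqref{L2} and \eqref{sum}, we obtain
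\[
\PP(Z\le x)=\EE\,\Psi(N-c)+\OO(\varepsilon)=\sum\nolimits_{m\ge1}U(m-c)+\OO(\varepsilon),\qquad U=\Psi q.
\]

\smallskip
{\it Summation.} The trapezoidal rule on $[y,y+1]$ has error at most $\frac18\int_y^{y+1}|U''|$. Therefore
\[
\Big|\sum\nolimits_{m\ge1}U(m-c)-\int_{y_0}^\infty U(y)\,dy\Big|
\le\frac{|U(y_0)|}{2}+\frac18\int_{y_0}^\infty|U''(y)|\,dy=\OO(\varepsilon),
\]
since $U(y_0)=\OO(n^{-\rho})$ and $U''(y)=\OO(y^{-3}B(y))$ by \eqref{q}. Thus
\[
\PP(Z\le x)=I_0+I_1+I_2+\OO(\varepsilon),\qquad
I_j=\int_{y_0}^\infty y^{-j/2}\psi_j\big(x\sqrt{y/\gamma}\,\big)\,q(y)\,dy.
\]
Now use $q(y)=\OO(n^{-\rho}y^{\rho-1})$. If $j/2<\rho$, then $\EE W^{-j/2}<\infty$, and extending the integral to $(0,\infty)$ gives
\[
I_j=\gamma^{-j/2}\,\EE\big[W^{-j/2}\psi_j(x\sqrt W)\big]+\OO(n^{-\rho}).
\]
If $j/2\ge\rho$, then $j\ge1$, so $\psi_j$ is odd, is $\OO(|z|)$ at zero and decays rapidly. Hence
\[
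|I_j|\le Cn^{-\rho}\int_0^\infty\big|\psi_j\big(x\sqrt{y/\gamma}\,\big)\big|\,\frac{dy}{y}
\le2Cn^{-\rho}\int_0^\infty|\psi_j(z)|\,\frac{dz}{z}=\OO(n^{-\rho}).
\]
This includes the boundary cases $\rho=1/2$ and $\rho=1$.

\smallskip
{\it The coefficients.} For $x\ne0$, differentiation and integration under the expectation give
\begin{gather*}
\EE\big[W^{1/2}\varphi(x\sqrt W)\big]=G'(x),\qquad
x\,\EE\big[W^{3/2}\varphi(x\sqrt W)\big]=-G''(x),\\
\EE\big[W^{-1/2}\varphi(x\sqrt W)\big]=\int_{|x|}^\infty uG'(u)\,du.
\end{gather*}
So the main terms of $I_0$, $I_1$ and $I_2$, when present, are
\[
G(x)-\frac{d}{2\gamma}\,xG'(x),\qquad \frac{G_1(x)}{\sqrt\gamma},\qquad
\frac{G_2(x)}{\gamma}+\frac{d}{2\gamma}\,xG'(x).
\]
For $x=0$ they are $G(0)$, $0$ and $0$. The function $xG'(x)$ is bounded. The terms containing it cancel if $\rho>1$, and the one in $I_0$ is $\OO(\varepsilon)$ if $\rho\le1$. Finally, $G_j$ is bounded for $j/2<\rho$, because $\psi_j$ is bounded and $\EE W^{-j/2}<\infty$. We may therefore replace $\gamma$ by $g$ at the cost $\OO(n^{-3/2})$. The same boundedness settles the case $n=1$. \hfill$\Box$

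\section{Student's Distribution as Limit for Negative Binomial Sample Size}

Let $r>0$, $g_n=r(n-1)+1$ and
\begin{equation}\label{NB}
\PP(N_n=m)=\frac{\Gamma(m+r-1)}{\Gamma(m)\Gamma(r)}\,n^{-r}\Big(1-\frac1n\Big)^{m-1},\qquad m\in\mathbb{N}.
\end{equation}
Denote by $S_{2r}$ Student's distribution function with $2r$ degrees of freedom. Its density $s_{2r}(x)$ is proportional to $(2r+x^2)^{-r-1/2}$.

We use the following consequence of Stirling's series, see \citet{TE51}: for fixed real $\alpha,\beta$ and $y\to\infty$,
\begin{equation}\label{TE}
\frac{\Gamma(y+\alpha)}{\Gamma(y+\beta)}
=y^{\alpha-\beta}\Big(1+\frac{(\alpha-\beta)(\alpha+\beta-1)}{2y}+\OO(y^{-2})\Big).
\end{equation}
As in \citet{Fi66}, we centre the variable so that $\alpha+\beta=1$.

\begin{theorem}\label{student}
Let Assumption A hold and let $N_n$ be given by \eqref{NB}. Then there is a constant $C_r$ such that for all $n\in\mathbb{N}$
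\[
\sup_{x\in\mathbb{R}}\Big|\PP(Z_n\le x)-S_{2r}(x)
-s_{2r}(x)\Big(\frac{A_{1;r}(x)}{\sqrt{g_n}}+\frac{A_{2;r}(x)}{g_n}\Big)\Big|\le C_r\,\varepsilon_n(r),
\]
where $Z_n$ and $\varepsilon_n(r)$ are defined in \eqref{Z} and \eqref{eps}, and
\begin{align*}
A_{1;r}(x)&=\frac{p_1x|x|}{4p_0^2}\,\ind_{\{r>1/2\}},\\
A_{2;r}(x)&=\frac x4\Big(\frac{(5-r)x^2+5r+2}{2r-1}+x^2\Big(1+\frac{p_2}{6p_0^3}\Big)
-\frac{(2r+1)p_1^2x^4}{8p_0^4(2r+x^2)}\Big)\ind_{\{r>1\}}.
\end{align*}
\end{theorem}

\noindent
{\bf Remark:} This is Theorem 4.3 of \citet{CUB}. For $r=3/2$ we write $\ln(n+1)$ instead of $\ln n$, so that the bound is also true for $n=1$.

\medskip\noindent
{\it Proof of Theorem \ref{student}:} For $n\ge2$ put $\lambda=-\ln(1-1/n)$. We verify Assumption L with
\[
w(v)=\frac{r^r}{\Gamma(r)}\,v^{r-1}e^{-rv},\qquad \rho=r,\qquad c=d=1-\frac r2,\qquad \gamma_n=\frac r\lambda.
\]
Since $1/\lambda=n-1/2+\OO(1/n)$, we have $g_n=\gamma_n+d+\OO(1/n)$. Each $v^{i+1}w^{(i)}(v)$ is a polynomial times $v^re^{-rv}$, which gives \eqref{L1}. Here $q_n(y)=\lambda^ry^{r-1}e^{-\lambda y}/\Gamma(r)$. With $y=m-c$, formula \eqref{TE} yields
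\[
\frac{\PP(N_n=m)}{q_n(y)}
=\frac{\Gamma(y+r/2)}{y^{r-1}\,\Gamma(y+1-r/2)}\Big(\frac{\sinh(\lambda/2)}{\lambda/2}\Big)^r
=1+\OO(y^{-2}+n^{-2}).
\]
With $v=y/\gamma_n$, the resulting error $(y^{-2}+n^{-2})q_n(y)$ is $\OO\big(y^{-3}(1+v^2)v^re^{-rv}\big)$. This proves \eqref{L2}.

The variable $2rW$ is chi-squared with $2r$ degrees of freedom, so $G=S_{2r}$. For $r>1$ one checks by differentiation that
\[
\int_{|x|}^\infty u\,s_{2r}(u)\,du=\frac{2r+x^2}{2r-1}\,s_{2r}(x),\qquad
s_{2r}'(x)=-\frac{(2r+1)x}{2r+x^2}\,s_{2r}(x).
\]
Insert these into \eqref{G2}, with $3+2c=5-r$ and $2d=2-r$. Since
\[
(5-r)(2r+x^2)-(2-r)(2r-1)=(5-r)x^2+5r+2,
\]
we get $G_2=A_{2;r}\,s_{2r}$, and Theorem \ref{transfer} gives the assertion. \hfill$\Box$

\section{Laplace Distribution as Limit for Pareto-Type Sample Size}

Let $s>0$ and $g_n=n$. Let $N_n$ be the maximum of $n$ independent discrete Pareto variables with parameter $s$, that is,
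\begin{equation}\label{Par}
\PP(N_n\le m)=\Big(\frac{m}{m+s}\Big)^n,\qquad m\in\mathbb{N}.
\end{equation}
Denote by $L$ the Laplace distribution function with density $l(x)=\sqrt{s/2}\,e^{-\sqrt{2s}\,|x|}$.

\begin{theorem}\label{laplace}
Let Assumption A hold and let $N_n$ be given by \eqref{Par}. Then there is a constant $C_s$ such that for all $n\in\mathbb{N}$
\[
\sup_{x\in\mathbb{R}}\Big|\PP(Z_n\le x)-L(x)
-l(x)\Big(\frac{A_{1;s}(x)}{\sqrt n}+\frac{A_{2;s}(x)}{n}\Big)\Big|\le C_s\,n^{-3/2},
\]
where $A_{1;s}(x)=p_1x|x|/(4p_0^2)$ and
\[
A_{2;s}(x)=\frac{(4-s)\,x\,(1+\sqrt{2s}\,|x|)}{8s}+\frac{x^3}{4}\Big(1+\frac{p_2}{6p_0^3}\Big)
-\frac{\sqrt{2s}\,p_1^2\,x^3|x|}{32p_0^4}.
\]
\end{theorem}

\noindent
{\bf Remark:} This is Theorem 5.3 of \citet{CUB}.

\medskip\noindent
{\it Proof of Theorem \ref{laplace}:} We verify Assumption L with
\[
w(v)=sv^{-2}e^{-s/v},\qquad \rho=2,\qquad c=\frac{1-s}{2},\qquad d=0,\qquad \gamma_n=n.
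\]
Each $v^{i+1}w^{(i)}(v)$ is a polynomial in $1/v$ times $e^{-s/v}$, which gives \eqref{L1}. Put
\[
t_m=\frac{s}{\ln(1+s/m)}=m+\frac s2-\frac{s^2}{12m}+\OO(m^{-2}).
\]
Then $\PP(N_n\le m)=e^{-ns/t_m}=\PP(nW\le t_m)$. For $m\ge2$ the interval $[t_{m-1},t_m]$ lies in $[m-1,m+s]$, has length $1+\OO(m^{-2})$ and has midpoint $m-c+\OO(m^{-1})$. Taylor's formula at $m-c$ and the bounds \eqref{q}, which follow from \eqref{L1} alone, give
\[
\PP(N_n=m)=\int_{t_{m-1}}^{t_m}q_n(y)\,dy=q_n(m-c)+\OO\big(m^{-3}B_n(m)\big).
\]
For $m=1$, both $\PP(N_n=1)=(1+s)^{-n}$ and $q_n(1-c)$ are $\OO(n^{-2})$. This proves \eqref{L2}.

The variable $1/W$ is exponential with rate $s$. So $G$ has characteristic function $\EE e^{-\tau^2/(2W)}=(1+\tau^2/(2s))^{-1}$, and $G=L$. For $x\ne0$,
\[
\int_{|x|}^\infty u\,l(u)\,du=\frac{1+\sqrt{2s}\,|x|}{2s}\,l(x),\qquad
l'(x)=-\sqrt{2s}\,\operatorname{sgn}(x)\,l(x).
\]
With $3+2c=4-s$, formula \eqref{G2} becomes $G_2=A_{2;s}\,l$. As $\varepsilon_n(2)=n^{-3/2}$, Theorem \ref{transfer} gives the assertion. \hfill$\Box$

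\end{document}
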